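# Regression-Free and Robust Estimation of Scale in Polynomial Time for Integer Designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that the error scale of a linear model can be estimated robustly in polynomial time in settings where robust fitting is NP-hard. Suppose that the $p$ regressors are integers with a known number of bits. We replace the triangle heights of Rousseeuw and Hubert by heights of integer contrasts, selected by lattice reduction. The resulting estimator is regression invariant, scale equivariant, and computable in time polynomial in $n$, $p$ and the number of digits. At every such design of full rank it has the largest possible breakdown point $\lfloor (n-p+1)/2\rfloor/n$, provided the responses avoid finitely many hyperplanes. For Gaussian errors and finely recorded responses it is fully efficient, and its error factor below breakdown is at most the exponential of a polynomial. Under a subexponential learning with errors assumption, no polynomial-time estimator can avoid a factor $2^{p^{\Omega(1)}}$. This obstacle disappears in two-way layouts with Gaussian errors, at most $(1-\delta)n$ levels and any pattern of empty cells. There we attain the minimax rate $n^{-1/2}+m/n$ with $m$ outliers in polynomial time, up to a positive outlier fraction that approaches 50% as $p/n\to0$.

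**Keywords:** Breakdown point; Computational complexity; Lattice reduction; Regression invariance; Two-way layout.

## 1 Introduction

Consider the multiple regression model

$$y_i=x_i^t\beta+\sigma g_i\quad\text{for } i=1,\dots,n, \tag{1.1}$$

where $\beta\in\mathbb R^p$ and $1\le p<n$. Let $X$ be the design matrix, and let $P$ project orthogonally onto the complement of its column space. The least squares estimate of the error scale is

$$\hat\sigma_{LS}=\|Py\|/\sqrt{n-p}.$$

One outlier can make it arbitrarily large. The usual remedy is to compute a high-breakdown fit (Rousseeuw 1984, Rousseeuw and Yohai 1984) and then a robust scale of its residuals. The known algorithms that guarantee the breakdown point of these fits take time exponential in $p$.

Rousseeuw and Hubert (1996) showed that in simple regression no fit is needed. They estimated $\sigma$ from the vertical heights of triangles formed by the data, and reached a 50% breakdown point. For multiple regression they proposed heights of simplices, and asked for faster algorithms. There are $\binom n{p+1}$ simplices, so this is as expensive as a robust fit. It thus remained unclear whether leaving out the regression gains anything essential.

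We show that it does. Our results are as follows.

1. For integer designs with a known number of bits, a regression-free estimator attains the maximal breakdown point at generic responses in polynomial time (Theorem 1). For Gaussian errors and finely recorded responses it is fully efficient. Its error factor is then at most $2^{\mathrm{poly}}$, whatever the size of the outliers (Theorem 2). By known hardness theorems, no quantile of the residuals from a polynomial-time fit obeys such a bound unless NP = RP (Proposition 1).

2. The exponential factor is necessary for general integer designs, under a subexponential learning with errors assumption (Theorem 3).

3. In every two-way layout with Gaussian errors and at most $(1-\delta)n$ levels, the minimax rate is attained in polynomial time, with a positive fraction of outliers (Theorem 4). Robust fitting remains hard in these layouts under the Unique Games Conjecture.

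The estimator for general designs establishes what is possible in polynomial time. It needs responses with many digits, and is not meant for routine data analysis.

Section 2 constructs this estimator and Section 3 gives its breakdown point and bias. Section 4 contains the lower bounds, and Section 5 compares with earlier work. Two-way layouts are treated in Section 6, and Section 7 lists open questions. The proofs are in the Appendix.

## 2 Description of the estimator

We call $X$ a *$b$-bit design* if its entries are integers of absolute value at most $2^b$. This covers dummy variables and, after rescaling, all regressors recorded with a fixed number of digits. We do not assume that the $x_i$ are random or in general position.

A *contrast* is a vector $a\in\mathbb Z^n$ with $a^tX=0$, and its *height* is $|a^ty|$. Heights do not change when $X\beta$ is added to $y$. In simple regression, three points with abscissas $u_1<u_2<u_3$ carry the contrast $(u_3-u_2,\,u_1-u_3,\,u_2-u_1)$. Its height is $u_3-u_1$ times the vertical height of their triangle.

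Simplices correspond to contrasts with at most $p+1$ nonzero entries. We drop this restriction on the support, and bound the size of the entries instead. The advantage is that the contrasts form a lattice $\Lambda(X)$, in which fairly short vectors can be found quickly. In place of a quantile of the heights, we look for the level below which $k$ *linearly independent* short contrasts can no longer be found.

Fix $b$, and put

$$k=\Big\lfloor\frac{n-p+1}{2}\Big\rfloor,\quad B=n(p2^b)^p,\quad B_1=2^nB,\quad D=kB_1^k,\quad K=8nD(12D)^n. \tag{2.1}$$

These constants do not depend on the data, and $\log K=O(n^3(b+\log n))$. For $s>0$ define a Euclidean norm on $\Lambda(X)$ by

$$\|a\|_s^2=\|a\|^2+(a^ty/s)^2. \tag{2.2}$$

We use the LLL algorithm of Lenstra, Lenstra and Lovász (1982). It works on the Gram matrix of a basis and runs in polynomial time on rational input. By their Proposition 1.12, its output $a_1,a_2,\dots$ satisfies

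$$\max_{l\le k}\|a_l\|_s\le 2^{(n-1)/2}\max_{l\le k}\|v_l\|_s \tag{2.3}$$

for any linearly independent lattice vectors $v_1,\dots,v_k$.

The statistic $T$ is defined for any rational design, so leverage outliers need not respect the bound $2^b$. Put $s_0=\|Py\|_1$, which serves only as a starting value. If $s_0=0$, set $T=0$. Otherwise do the following for $s=s_0,\ s_0/2,\ s_0/4,\dots$

*Step 1.* Apply LLL with the norm (2.2) to the Hermite normal form basis of $\Lambda(X)$, and keep the first $k$ vectors $a_1,\dots,a_k$.

*Step 2.* If $\|a_l\|_s>B_1$ for some $l\le k$, stop and set $T=s$. Otherwise we say that $s$ *passes*.

*Step 3.* If $a_l^ty=0$ for all $l\le k$, stop and set $T=0$. Otherwise go to the next $s$.

Our estimator is

$$S=\min\{\hat\sigma_{LS},\,KT\}. \tag{2.4}$$

## 3 Breakdown point and bias

Write $Z=(X,y)$. Following Donoho and Huber (1983), the breakdown point $\varepsilon_n^*(S,Z)$ is the least fraction $m/n$ such that replacing $m$ observations can make $S$ arbitrarily large or arbitrarily close to zero. The new observations may have any rational regressors and any real responses.

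Rousseeuw and Hubert assume that no triangle has height zero. The corresponding condition here is stronger. Put

$$h_{\min}(Z)=\min\{|a^ty|;\ a\in\Lambda(X),\ 0<\|a\|\le D\},$$

and call $Z$ *generic* if $h_{\min}(Z)>0$. For a given design this excludes finitely many hyperplanes of responses. It therefore holds with probability one whenever the errors have a joint density.

**Theorem 1.**

*(a) The estimators $T$ and $S$ are regression invariant, scale equivariant, and invariant under nonsingular rational transformations of the regressors. For rational data, $T$ and $S^2$ are computed exactly in time polynomial in $b$ and the length of the input.*

*(b) At every generic $Z$ with a $b$-bit design, both have a breakdown point of at least*

$$\Big\lfloor\frac{n-p+1}{2}\Big\rfloor\Big/n .$$

*(c) If $X$ has rank $p$, no regression invariant and scale equivariant estimator has a higher breakdown point at $Z$.*

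Part (c) follows from the usual equivariance argument (see Davies and Gather 2005). For $p=2$ the value is $\lfloor (n-1)/2\rfloor/n$, which is the breakdown point of the repeated median of triangle heights.

A breakdown point only says that the bias is finite. The next result bounds it, and allows the responses to be rounded.

**Theorem 2.** *Let $Z$ follow (1.1) with a $b$-bit design and independent standard Gaussian $g_i$. Each response may have an additional rounding error of at most $\sigma/K$. With probability at least $1-2^{-n}$ we have $S(Z)=\hat\sigma_{LS}(Z)$, and*

$$\sigma/K\le S(Z')\le K^2\sigma \tag{3.1}$$

*for all $Z'$ obtained by replacing fewer than $k$ observations.*

## 4 Computational limits

In this section the $g_i$ are independent standard Gaussian, and the unit of measurement is such that $\sigma\ge1$. A *polynomial-time estimator* receives a $b$-bit design and the responses, rounded to a number of binary places that is a polynomial in $n+b$ of its choice. It may be randomized, and it runs in time polynomial in the length of this input. By Theorems 1 and 2, $S$ is such an estimator and satisfies (3.1).

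We first compare (3.1) with what residuals can achieve. The following statement is a direct consequence of theorems of Guruswami and Raghavendra (2009) and O'Donnell, Wu and Zhou (2015).

**Proposition 1.** *Fix $\varepsilon,\alpha,\kappa\in(0,1)$ and an integer $c\ge1$. Unless NP = RP, no polynomial-time estimator $\hat\beta$ has the following property. For all $b$-bit designs with $p\le\kappa n$, all $\beta$ and $\sigma\ge 1$, and any replacement of at most $\varepsilon n$ responses,*

$$\Pr\big(\text{at least }\alpha n\text{ absolute residuals are at most }2^{(n+b)^c}\sigma\big)\ge0.9 .$$

*If the Unique Games Conjecture holds, this remains true when only two-way layouts are considered.*

The conjecture is due to Khot (2002), and a proof has recently been announced (OpenAI 2026). Proposition 1 applies to the median absolute residual, and to any trimmed scale or M-scale that is bounded below by a multiple of a residual quantile. When computed from a polynomial-time fit, none of them satisfies (3.1).

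Next we ask whether some other method could reduce $K$ to a constant. We use the learning with errors problem of Regev (2009), in the short-secret form of Applebaum et al. (2009). Let $\chi_d$ be the law of a $N(0,d^2)$ variable rounded to the nearest integer, and let $q=q(d)=2^{\lceil d^\gamma\rceil}$. Draw a secret $u\sim\chi_d^d$ once. An *LWE sample* is a pair $(a,\ a^tu+f \bmod q)$, where $a$ is uniform on $\{0,\dots,q-1\}^d$ and $f\sim\chi_d$.

**Assumption A.** *There exist $0<\gamma<\frac12$ and $\eta>\frac12+\gamma$ such that, for all large $d$, no circuit of size $2^{d^\eta}$ distinguishes LWE samples from uniform pairs with advantage $1/10$.*

The best known attacks take time roughly $2^{d^{1-\gamma}}$, which is compatible with $\gamma=0.1$ and $\eta=0.7$.

**Theorem 3.** *Suppose Assumption A holds, and fix $\varepsilon>0$ and an integer $c\ge2$. No polynomial-time estimator $\hat\sigma$ satisfies*

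$$\Pr\big(|\log_2(\hat\sigma/\sigma)|\le p^\gamma/10\big)\ge0.9$$

*for all large $p$, all $p$-bit designs of full rank with $n=p^c$, all $\beta$ and $\sigma\ge1$, and any replacement of at most $\varepsilon n$ responses.*

No equivariance is assumed here. For $0<\varepsilon<1/2$, Theorems 2 and 3 show that under Assumption A the best error factor attainable in polynomial time on these designs is $2^{p^{\Theta(1)}}$.

## 5 Related approaches

Least median of squares and S-estimators yield scale estimates with a high breakdown point. Bernholt (2005) proved that least median of squares and several related estimators are NP-hard to compute. To our knowledge, no earlier regression invariant and scale equivariant estimator combines a running time polynomial in $n$ and $p$ with a breakdown point that stays away from zero as $p$ grows, at generic responses on all integer designs.

Polynomial-time robust regression is possible when the $x_i$ are sampled from a Gaussian or certifiably hypercontractive law (Diakonikolas, Kong and Stewart 2019, Bakshi and Prasad 2021). Finocchio, Derumigny and Proksch (2021) estimate $\beta$ and $\sigma$ jointly, also under conditions on a random design. Proposition 1 shows that efficient methods which fit $\beta$ need some condition of this kind.

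The norm (2.2) is the standard device for finding integer relations, and goes back to Lenstra, Lenstra and Lovász (1982). Gamarnik and Zadik (2018) and Gamarnik, Kızıldağ and Zadik (2021) used lattice reduction to recover a discrete $\beta$ under very small noise. In our setting $\beta$ is an arbitrary real vector and is never recovered. The noise even helps, because it rules out accidental relations among the good observations.

The new ingredient is the count of independent relations. An adversary can create many relations, but among any $m+1$ independent ones the $m$ outliers can be eliminated. The last step (2.4), which bounds an efficient estimator by a robust one, is a familiar device.

## 6 Application: two-way layouts

Suppose that observation $l$ lies in row $r(l)$ and column $c(l)$ of a table, and that

$$y_l=\alpha_{r(l)}+\beta_{c(l)}+\sigma g_l\quad\text{for }l=1,\dots,n. \tag{6.1}$$

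Now $p$ is the number of rows plus the number of columns, and we take $b=1$. A cell may hold any number of observations, including none. Define

$$V(y)=\max\ \frac1n\,\mathrm{Re}\sum_{l=1}^n e^{\mathrm i y_l}\langle u_{r(l)},v_{c(l)}\rangle, \tag{6.2}$$

where the maximum is over unit vectors $u_r,v_c\in\mathbb C^p$. This is a semidefinite program. Row and column effects are absorbed in the phases of the vectors, so $V$ is regression invariant. We use only its value, and never extract a fit.

The estimator has tuning constants $J$, $\tau$ and $A$, where $J$ and $A$ are integers. If $T=0$ we set $\tilde S=0$. Otherwise there are two stages.

*Stage 1.* Put $w_j=2(J+1-j)/(J(J+1))$ and

$$F(s)=\sum_{j=1}^Jw_jV(jy/s).$$

Consider the values $s=2^hT$ with integer $h$ and $|h|\le\lceil\log_2K\rceil$. Let $U$ be the largest of them with $F(s)<\tau$. If there is none, let $U$ be the smallest value.

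*Stage 2.* Put

$$I(y)=\frac1n\sum_{j=-2An}^{2An-1}V(e^{j/n}y).$$

Simulate one standard Gaussian vector $g^*$. Let $\hat\theta$ minimize $|I(y/U)-I(e^\theta g^*)|$ over the multiples $\theta$ of $1/n$ in $[-A,A]$, and set

$$\tilde S=Ue^{\hat\theta}.$$

Each value of $V$ is needed only to within $1/n$, so the running time is polynomial. We carry out the computations on $Py/T$, with its first nonzero entry made positive, so that regression invariance and scale equivariance hold exactly. The ratio $\tilde S/T$ lies between fixed positive bounds, hence $\tilde S$ inherits Theorem 1(b).

**Theorem 4.** *For each $0<\delta<1$ there are positive constants $\varepsilon,J,\tau,A,C,c$, depending only on $\delta$, for which the following holds. Let $Z$ follow (6.1) with $p\le(1-\delta)n$, independent standard Gaussian $g_l$, and rounding errors of at most $\sigma/K$. Let $\lambda\ge1$. With probability at least $1-2e^{-\lambda}-Ce^{-cn}$,*

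$$\Big|\log\frac{\tilde S(Z')}{\sigma}\Big|\le C\Big(\sqrt{\frac\lambda n}+\frac mn\Big) \tag{6.3}$$

*for all $m\le\varepsilon n$ and all $Z'$ obtained by replacing $m$ observations by arbitrary values in arbitrary cells. One can take $\varepsilon\to1/2$ as $\delta\to1$. No estimator improves on the order $n^{-1/2}+m/n$, even if the effects are known.*

The bound has no term in $p/n$. It needs no replicates or connectivity, and the outliers may occupy entire rows.

The program (6.2) is the relaxation used for angular synchronization by Singer (2011). Markatou, Horowitz and Lenth (1995) estimated scale from the empirical characteristic function. Lerman and Shi (2022) use inconsistencies around cycles to recover the effects, under conditions on the placement of the outliers. Our upper bounds on $V$ are close to the refutation of semirandom equations (Feige 2007, Abascal, Guruswami and Kothari 2021), and use Grothendieck's inequality as in Guédon and Vershynin (2016). Such bounds locate $\sigma$ up to a constant factor. The optimal rate comes from integrating over the log-frequency in Stage 2.

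## 7 Conclusions and outlook

In high dimensions, avoiding the regression has a provable benefit. For integer designs and generic responses it gives the maximal breakdown point in polynomial time. For two-way layouts with Gaussian errors and $p\le(1-\delta)n$ it also gives the minimax rate. Under the complexity assumptions of Proposition 1, residual quantiles match neither (3.1) nor (6.3).

Several questions remain. On coarsely rounded responses $T$ may vanish, and we do not know whether genericity in Theorem 1 can be weakened to ordinary general position. The exponents of $p$ in Theorems 2 and 3 are far apart. It would also be useful to know which other designs admit a bound like (6.3), the first case being three-way layouts with $n$ proportional to $p$.

## 8 Appendix

**Lemma 1.** *(a) Linearly dependent vectors in $\mathbb Z^r$ of norm at most $M$, where $M\ge1$, satisfy a nontrivial integer relation with coefficients of absolute value at most $M^r$.*

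*(b) Let $X$ be a $b$-bit design and $G$ a set of rows. The space of real vectors $a$ supported on $G$ with $a^tX=0$ has a basis of contrasts of norm at most $B$.*

**Proof.** (a) Take a minimal dependent subfamily. It has $t+1$ members and rank $t\le r$. Choose $t$ coordinates on which it still has rank $t$. The signed $t\times t$ minors give a relation, and Hadamard's inequality bounds them by $M^t$. For $t=0$ the single coefficient is 1.

(b) Among the rows in $G$ choose a basis of their span. Apply (a), with $M=p2^b$, to this basis together with one further row. That row must receive a nonzero coefficient. The contrasts obtained from the various further rows are therefore independent, and their number is the dimension of the space. ∎

**Proof of Theorem 1.** (a) The procedure uses the data only through $\Lambda(X)$ and $Py$, which gives both invariances. Multiplying $y$ by $t\neq0$ multiplies each $s$ by $|t|$ and leaves all Gram matrices unchanged. This gives scale equivariance.

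There are finitely many contrasts of norm at most $B_1$. The procedure stops at the latest when $B_1s$ is less than all their nonzero heights. If the $y_i$ have a common denominator $q$, these heights are at least $1/q$. The number of rounds is then at most $2+\max\{0,\log_2(qB_1s_0)\}$. The Hermite basis is found in polynomial time (Kannan and Bachem 1979), and each round takes polynomial time.

(b) Let $Z'=(X',y')$ differ from $Z$ in $m\le k-1$ observations, and let $P'$ be its projection matrix. Put $\rho=\min\{\|Py\|,\|P'y'\|\}$. We show that

$$\frac{h_{\min}(Z)}{2D}\le T(Z')\le\rho. \tag{8.1}$$

Since $2k\le n-p+1$, we have $n-m-p\ge k$. Lemma 1(b) gives $k$ independent contrasts $v_l$ of norm at most $B$, supported on the unchanged rows. They lie in both $\Lambda(X)$ and $\Lambda(X')$, and $v_l^ty=v_l^ty'$. Hence $|v_l^ty'|\le B\rho$, and $\|v_l\|_s\le\sqrt2B$ for all positive $s\ge\rho$. By (2.3), every such $s$ passes. This proves the upper bound. It also shows that $s_0=\|P'y'\|_1$ passes when it is positive.

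Write $T'=T(Z')$. In all cases there are independent $a_1,\dots,a_k\in\Lambda(X')$ with

$$\|a_l\|\le B_1\quad\text{and}\quad|a_l^ty'|\le2B_1T'.$$

If $s_0=0$, take the $v_l$. If the procedure stopped in Step 3, take the vectors found there. If it stopped in Step 2, take those of the preceding round $s=2T'$, which passed.

The restrictions of the $a_l$ to the $m<k$ replaced rows are dependent. Lemma 1(a) gives integers $\lambda_l$, not all zero, with $|\lambda_l|\le B_1^{k-1}$, such that $a=\sum\lambda_la_l$ vanishes on those rows. Then $a$ is a nonzero element of $\Lambda(X)$ with $\|a\|\le D$. Therefore

$$h_{\min}(Z)\le|a^ty|=|a^ty'|\le2DT',$$

which proves (8.1).

By (8.1) we also have $\hat\sigma_{LS}(Z')\ge T'/\sqrt n$. It follows that

$$\frac{h_{\min}(Z)}{2\sqrt nD}\le S(Z')\le K\|Py\|. \tag{8.2}$$

Thus $T(Z')$ and $S(Z')$ lie between positive bounds that depend only on $Z$.

(c) Subtract the fit through $p$ independent rows. The response vector then has the form $(0,u,v)$, where $u$ and $v$ have at most $k$ entries each. For $M>0$, both $(0,u,Mv)$ and $(0,u/M,v)$ arise by replacing at most $k$ responses. The first estimate is $M$ times the second. As $M\to\infty$, they cannot both stay away from zero and infinity. ∎

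**Proof of Theorem 2.** Put $\omega=(12D)^{-n}$, so that $K=8nD/\omega$. There are at most $(3D)^n$ integer vectors of norm at most $D$. Each nonzero one satisfies $\Pr(|a^tg|\le2\omega)\le2\omega$. By Gaussian concentration, $\Pr(\|g\|>3\sqrt n)\le e^{-2n}$. Outside an event of probability $2\cdot4^{-n}+e^{-2n}\le2^{-n}$, none of these events occurs.

Rounding changes each height in the definition of $h_{\min}$ by at most $\sqrt nD\sigma/K\le\omega\sigma$. Hence $h_{\min}(Z)\ge\omega\sigma$ and $\|Py\|\le4\sqrt n\,\sigma$. Now (8.2) gives (3.1), and (8.1) gives

$$4n\sigma/K\le T(Z')\le4\sqrt n\,\sigma. \tag{8.3}$$

In particular $KT(Z)\ge4n\sigma\ge\hat\sigma_{LS}(Z)$, so $S(Z)=\hat\sigma_{LS}(Z)$. ∎

In the next two proofs, Gaussian variables are simulated to polynomially many digits. This changes the relevant probabilities by $o(1)$.

**Proof of Proposition 1.** Guruswami and Raghavendra (2009) proved the following for all $\varepsilon,\alpha>0$. Given a system $X\beta=v$ with integer coefficients, it is NP-hard to distinguish between two cases: (i) some $\beta_0$ satisfies a fraction $1-\varepsilon$ of the equations; (ii) no real vector satisfies a fraction $\alpha$. Repeating all equations makes $p\le\kappa n$.

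Put $R=2^{(n+b)^c}+n+1$ and $M=2nBR$. Run the estimator on $y=Mv+g$. Let $G$ be the set of rows with absolute residual at most $2^{(n+b)^c}$. Accept if $|G|\ge\alpha n$ and the equations in $G$ are consistent. In case (ii) we never accept.

In case (i), the data follow (1.1) with $\beta=M\beta_0$ and $\sigma=1$, apart from at most $\varepsilon n$ responses. With probability at least $0.9-o(1)$ we have $|G|\ge\alpha n$ and $\max|g_i|\le n$. Then $|Mv_i-x_i^t\hat\beta|\le R$ on $G$. If the equations in $G$ were inconsistent, Lemma 1(b) would give a contrast $a$ supported on $G$ with $\|a\|\le B$ and $a^tv\ne0$. This would imply

$$M\le|a^t(Mv-X\hat\beta)|\le nBR,$$

which is false. So we accept, and NP = RP.

Under the Unique Games Conjecture, O'Donnell, Wu and Zhou (2015) proved the same hardness for equations $\theta_r-\theta_c=v$ with integer $v$. We may assume $r\neq c$, since equations with $r=c$ either decide the instance or are few enough to be deleted. Replace each equation by $\alpha_r+\beta_c=v$. Case (i) is preserved. Conversely, given an assignment for the new system, choose each $\theta_r$ at random from $\{\alpha_r,-\beta_r\}$. On average this retains at least a quarter of the satisfied equations. Starting from $\alpha/4$ in case (ii), the argument above therefore applies to two-way layouts. ∎

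The proof of Theorem 3 hides each response in its own row of the design, in a form that a linear function can usually decode. Expressing decryption or parity by a low-degree polynomial is an idea from hardness proofs for learning halfspaces (Klivans and Sherstov 2009, Daniely 2016).

Encode a bit $\mu$ in dimension $d$ as $(a,w)$, where $w=a^tu+f+\mu q/2 \bmod q$ is formed from a fresh LWE sample.

**Lemma 2.** *There is a 0–1 vector $\phi(a,w)$ of length $\exp(O(d^{1/2+\gamma}\log^2d))$, computable in time polynomial in its length, with the following property. For every secret $u$ there is a real vector $\theta(u)$ such that, for either value of $\mu$, we have $\theta(u)^t\phi(a,w)=\mu$ except with a probability that decreases faster than any power of $d$, uniformly in $u$.*

**Proof.** Put $L=\lceil\log_2(8d)\rceil$ and $H=\lceil\sqrt d\log d\rceil$. Let $\phi$ list the indicators of all events that specify $w$ and at most $2LH$ coordinates of $a$. There are at most $q(1+dq)^{2LH}$ of them, as required.

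For $j\le L$, let $N_j$ count the indices $l$ for which the $j$-th binary digit of the fractional part of $a_lu_l/q$ is 1. Modulo 1, the sum $\sum_jN_j2^{-j}$ is within $d2^{-L}\le1/8$ of $a^tu/q$. If $|f|<q/8$, then $w/q-\sum_jN_j2^{-j}$ is at distance less than $1/4$ from $\mu/2$ modulo 1. In that case $\mu$ equals a fixed function of $(w,N_1,\dots,N_L)$.

Given $u$, each $N_j$ is a sum of $d$ independent bits. By Hoeffding's inequality, all $N_j$ are within $H$ of their means except with probability $2Le^{-2\log^2d}$. For each $w$, Lagrange interpolation represents the decoding function on this box by a polynomial of degree at most $2H$ in each $N_j$. Each $N_j$ is a sum of functions of single coordinates of $a$. The polynomial is thus a linear combination of functions of at most $2LH$ coordinates. Combining these polynomials over all $w$ gives $\theta(u)$. Finally, $\Pr(|f|\ge q/8)$ also decreases faster than any power of $d$. ∎

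**Proof of Theorem 3.** Suppose that $\hat\sigma$ exists. Take $d$ large, and put $q=q(d)$, $p=2d$ and $n=p^c$. Choose $\kappa$ with $1/\eta<\kappa<1/(\frac12+\gamma)$, and put $d'=\lceil(\log d)^\kappa\rceil$. We use independent secrets $u$ and $u'$ in dimensions $d$ and $d'$. By the choice of $\kappa$, the vector $\phi$ in dimension $d'$ has length $d^{o(1)}$, whereas $2^{(d')^\eta}$ eventually exceeds every polynomial in $d$.

*Experiment 0.* For each $i\le n-p$ draw $v_i\sim N(0,q^2)$. From an LWE sample in dimension $d$, form

$$w_i=a_i^tu+f_i+\lfloor v_i\rfloor\ \bmod q .$$

For an integer $z_i$ we then have

$$v_i=w_i-a_i^tu+qz_i+\xi_i,\qquad\text{where }\xi_i=v_i-\lfloor v_i\rfloor-f_i. \tag{8.4}$$

Put $t=\lceil4\log_2d\rceil$. Encode the $t$ binary digits of $z_i+2^{t-1}\bmod2^t$ in dimension $d'$. Let $\phi_{i0},\dots,\phi_{i,t-1}$ be the corresponding vectors of Lemma 2. Set

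$$x_i=(1,w_i,a_i,\phi_{i0},\dots,\phi_{i,t-1}),\qquad y_i=v_i+\sqrt q\,g_i,$$

and pad $x_i$ with zeros to length $p$. The last $p$ rows of the design form an identity matrix. They get the response 0 and count as outliers. This is a $p$-bit design of full rank.

With probability $1-o(1)$, all $|u_l|$ and $|f_i|$ are at most $d^2$ and all $|v_i|$ are at most $dq$. Then $|z_i|\le2d^3<2^{t-1}$. Define $\beta$, depending only on the secrets, by the linear form

$$x_i^t\beta=w_i-a_i^tu+q\Big(\sum_{j<t}2^j\,\theta(u')^t\phi_{ij}-2^{t-1}\Big).$$

By (8.4), $x_i^t\beta=v_i-\xi_i$ whenever all $t$ digits are decoded correctly. Since $t$ is polynomial in $d'$, Lemma 2 and Markov's inequality show that at most $\varepsilon n/2$ rows fail, with probability $1-o(1)$. Also $p\le\varepsilon n/2$ for large $d$.

Condition on all variables except $g$, and suppose these events occur. Subtracting the $\xi_i$ from the responses changes their law by at most $\sqrt n(d^2+1)/\sqrt q=o(1)$ in total variation. After this subtraction, the data follow (1.1) with $\sigma=\sqrt q$ and at most $\varepsilon n$ outliers. Since $p^\gamma/10<\frac14\log_2q$, we obtain

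$$\Pr(\hat\sigma<q^{3/4})\ge0.9-o(1).$$

*Experiment 1* is the same, except that all encodings in dimension $d'$ are replaced by uniform pairs. In *Experiment 2* the $w_i$ are also replaced by independent uniform variables.

In Experiment 2 the design is independent of the responses. The data follow (1.1) with $\beta=0$, $\sigma=\sqrt{q^2+q}$ and $p$ outliers. Hence $\Pr(\hat\sigma<q^{3/4})\le0.1$.

This probability must therefore change by more than $1/3$ between two consecutive experiments. If they are 0 and 1, we obtain a distinguisher in dimension $d'$. It generates $u,a_i,f_i,v_i$ and $g_i$ itself, and encodes the digits with the samples that it is given. If they are 1 and 2, we obtain a distinguisher in dimension $d$. It adds $\lfloor v_i\rfloor$ to the second component of each given sample, and does not need the $z_i$. Both have size polynomial in $d$, so either one contradicts Assumption A. ∎

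For Theorem 4 we use the following facts, all immediate from (6.2). We have $0\le V\le1$, and replacing $m$ observations, cells included, changes $V$ by at most $2m/n$. Moreover,

$$|V(y)-V(\tilde y)|\le\frac1n\|y-\tilde y\|_1\quad\text{and}\quad V(y)\ge\frac1n\sum_l\cos y_l. \tag{8.5}$$

We also note that for $t\ge1$ the density of $tg_l$ modulo $2\pi$ is at most $(2\pi)^{-1}\sum_{j\in\mathbb Z}e^{-j^2/2}<0.4$.

**Lemma 3.** *For each $0<\delta<1$ there is $c_0\in(0,\delta)$ such that $\Pr(V(tg)>1-c_0)\le2^{-n}$ for all $t\ge1$ and all layouts with $p\le(1-\delta)n$.*

**Proof.** Let $c_0=\rho^6/2$, where $\rho\le1/4$ is chosen below. Suppose that $V(tg)>1-c_0$. For the optimal vectors put $d_l=\|e^{\mathrm itg_l}u_{r(l)}-v_{c(l)}\|$. The average of the $d_l^2$ is less than $\rho^6$.

Let $\zeta$ be a standard complex Gaussian vector, and put $U_r=\langle u_r,\zeta\rangle$ and $W_c=\langle v_c,\zeta\rangle$. With respect to $\zeta$,

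$$\Pr(|W_c|<\rho)\le\rho^2\quad\text{and}\quad\Pr\big(|e^{\mathrm itg_l}U_{r(l)}-W_{c(l)}|>\rho^2\big)\le d_l^2/\rho^4 .$$

So for some $\zeta$, at least $(1-2\rho^2)n$ indices satisfy $|e^{\mathrm itg_l}U_{r(l)}/W_{c(l)}-1|\le\rho$. For these indices, $tg_l+\arg U_{r(l)}-\arg W_{c(l)}$ is within $2\rho$ of $2\pi\mathbb Z$. After rounding the $p$ arguments to multiples of $\rho$, it is within $4\rho$.

There are at most $(8/\rho)^p$ choices of rounded arguments and $2^n$ sets of indices. For fixed arguments, the indices satisfy the last condition independently, each with probability at most $4\rho$. The total probability is thus at most

$$2^n(8/\rho)^p(4\rho)^{(1-2\rho^2)n}\le\big(64\rho^{\delta-2\rho^2}\big)^n .$$

For $\rho$ small enough this is at most $2^{-n}$, and $c_0<\delta$. ∎

**Proof of Theorem 4.** By invariance and equivariance, we may take all effects zero and $\sigma=1$. We may assume that $n$ is large, because for bounded $n$ the claim is empty when $C$ is large. We work on the event that (8.3) holds and $\|g\|,\|g^*\|\le3\sqrt n$. Our choices of $\varepsilon$ will satisfy $\varepsilon n<k$, as (8.3) requires.

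All frequencies used below are bounded by a constant. By (8.5), rounding and numerical errors change the corresponding values of $V$ by $O(1/n)$. This is absorbed in the margins of Stage 1 and in the error term of Stage 2.

*Stage 1.* Nonnegativity of the Fejér kernel gives $\sum_jw_j\cos jx\ge-1/J$ for all $x$. Use this for the outliers, and use $\cos x\ge1-x^2/2$ for the other observations. By (8.5), the contaminated data satisfy

$$F(s)\ge1-\varepsilon-\frac\varepsilon J-\frac{9J^2}{2s^2}. \tag{8.6}$$

We now bound $F$ from above on $[1/2,1]$, for two choices of the constants.

(i) For arbitrary $\delta$, take $J=1$, $\varepsilon=c_0/16$ and $\tau=1-c_0/2$. Apply Lemma 3 on a grid of mesh $c_0/12$ in $[1,2]$. The function $t\mapsto V(tg)$ has Lipschitz constant at most 3. So with probability $1-O(2^{-n})$ it is at most $1-3c_0/4$ on $[1,2]$. Hence $F(s)\le1-5c_0/8$ for $s\in[1/2,1]$. By (8.6), $F(s)\ge1-c_0/4$ for all $s$ beyond a constant $s_1$.

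(ii) Given $\varepsilon<1/2$, take $\tau=1/2$ and choose $J$ with $44/\sqrt J\le\frac12-\varepsilon$. Suppose that $1-\delta\le1/(J^2\log J)$. The complex Grothendieck inequality says that a maximum of the form (6.2), with arbitrary coefficients, is at most twice the maximum over scalars of modulus one (Haagerup 1987). Apply it to the unchanged observations, separately for each $j$. This gives $F(1/t)\le\varepsilon+2W(t)$, where

$$W(t)=\sup_\omega\frac1n\sum_{l=1}^n\Big|\sum_{j=1}^Jw_je^{\mathrm ijtg_l}\,\omega_{j,r(l)}\,\omega'_{j,c(l)}\Big|$$

and the supremum is over $Jp$ scalars of modulus one. Note that $W(t)$ does not depend on the contamination.

Fix these scalars and $t\ge1$. The $n$ terms are independent and lie in $[0,1]$. By Parseval's identity their second moments are at most $0.8\pi\sum w_j^2\le6/J$. By Hoeffding's inequality, their average exceeds $(\sqrt6+1)/\sqrt J$ with probability at most $e^{-2n/J}$.

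Rounding the scalars to $J$-th roots of unity changes each term by at most $2\pi/J$, and leaves $J^{Jp}\le e^{n/J}$ choices. So $W(t)\le10/\sqrt J$ with probability at least $1-e^{-n/J}$. Since $W$ has Lipschitz constant at most $3J$, a grid of mesh $1/(3J^2)$ gives $W\le11/\sqrt J$ on all of $[1,2]$, with probability $1-O(e^{-n/J})$.

Hence $F(s)\le\frac12-\frac12(\frac12-\varepsilon)$ for $s\in[1/2,1]$. By (8.6), $F(s)\ge\frac12+\frac12(\frac12-\varepsilon)$ for all $s$ beyond a constant $s_1$. Thus every $\varepsilon<1/2$ can be used once $\delta$ is close enough to 1.

By (8.3), the values examined in Stage 1 include one in $[1/2,1]$. In both cases we conclude that $1/2\le U\le s_1$. Choose the integer $A\ge\log\max\{2,s_1\}$ such that $e^{-2A}\le c_0/2$. Then $\theta_0=-\log U$ lies in $[-A,A]$.

*Stage 2.* On the uncontaminated layout, define

$$\psi(x)=E\,V(e^xg)\quad\text{and}\quad\Psi(\theta)=\int_{-2A}^{2A}\psi(x+\theta)\,dx .$$

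Lemma 3 gives $\psi(x)\le1-c_0/2$ for $x\ge0$. By (8.5), $\psi(x)\ge1-e^{2x}/2\ge1-c_0/4$ for $x\le-A$. Therefore, whether or not $\psi$ is monotone,

$$-1\le\Psi'(\theta)=\psi(2A+\theta)-\psi(-2A+\theta)\le-c_0/4\quad\text{for }|\theta|\le A. \tag{8.7}$$

Put

$$\Delta(g)=\int_{-3A}^{3A}|V(e^xg)-\psi(x)|\,dx .$$

Changing one $g_l$ changes $V$ by at most $2/n$ and $\Delta$ by at most $12A/n$. The Efron–Stein inequality gives $E\Delta\le6A\sqrt{2/n}$. By the bounded differences inequality, $\Delta(g)$ and $\Delta(g^*)$ are both $O(\sqrt{\lambda/n})$ with probability at least $1-2e^{-\lambda}$.

On $[-3A,3A]$, the functions $x\mapsto V(e^xg)$ and $x\mapsto V(e^xg^*)$ have Lipschitz constant at most $3e^{3A}$. So the sums defining $I$ differ from the corresponding integrals by $O(1/n)$. Contamination changes $I$ by at most $8Am/n$. This also holds for the simulated data, which use the contaminated layout. Hence there is $\zeta=O(\sqrt{\lambda/n}+m/n)$ such that the computed values satisfy

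$$|I(y'/U)-\Psi(\theta_0)|\le\zeta\quad\text{and}\quad|I(e^\theta g^*)-\Psi(\theta)|\le\zeta\ \text{ for all }|\theta|\le A.$$

The bound through $\Delta$ is uniform in $\theta$, so it does not matter that $\theta_0$ depends on the data.

Comparing $\hat\theta$ with the grid point nearest to $\theta_0$ gives $|\Psi(\hat\theta)-\Psi(\theta_0)|\le4\zeta+1/n$. By (8.7),

$$|\log\tilde S|=|\hat\theta-\theta_0|\le\frac4{c_0}\Big(4\zeta+\frac1n\Big),$$

which is (6.3).

*Optimality.* This is the usual two-point argument. Let the effects be known, and compare $\sigma=1$ with $\sigma=e^\theta$ for small $\theta>0$. The Kullback–Leibler divergence between the two samples is $O(n\theta^2)$, which gives the term $n^{-1/2}$. The total variation distance per observation is $O(\theta)$. If $\theta$ is a small multiple of $m/n$, the samples can thus be coupled to differ in at most $m$ observations with probability at least 0.9. This gives the term $m/n$. ∎
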